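# A short proof of the complexity estimates for composite saddle-point problems with one low-dimensional group of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alkousa, Gasnikov, Gladin, Kuruzov, Pasechnyuk and Stonyakin estimated, separately for each oracle, the complexity of strongly convex-concave composite saddle-point problems whose outer variable has low dimension. Their proof relies on Vaidya's method and on two nested copies of an accelerated meta-algorithm. An elementary self-contained proof of the same estimates is given. Its main ingredient is an accelerated method for a sum of smooth convex functions in which each term is linearized on its own time grid. This method has no inner loop, and each term is analyzed independently of the others by one telescoping sum. The low-dimensional problem is solved by the classical method of inscribed ellipsoids, whose volume estimate is obtained by adding and multiplying two inequalities for a support function.

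Bibliography: 22 titles.

**Keywords:** saddle-point problem, oracle complexity separation, accelerated gradient method, gradient sliding, method of inscribed ellipsoids.

## § 1. Introduction

The Lagrangian of a convex programme with few constraints is a typical saddle function in which one variable has a much lower dimension than the other. We consider problems of the form

$$\min_{x\in Q_x}\max_{y\in\mathbb R^m}\bigl\{\widehat S(x,y):=r(x)+F(x,y)-h(y)\bigr\},\qquad Q_x\subset\mathbb R^n, \tag{1.1}$$

where $n$ is small, $r$ and $h$ are strongly convex, and $F$ is convex-concave and smooth in $y$. The main theorem of Alkousa et al. ([1], Theorem 2) states that $O(n\ln(n/\varepsilon))$ subgradients with respect to $x$ suffice to solve (1.1). It also bounds the numbers of evaluations of $\nabla_yF$ and $\nabla h$, each in terms of its own Lipschitz constant. This last property is called *oracle complexity separation*.

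In [1] a cutting plane method is run in $x$, and each cut is found by approximate maximization in $y$. The work of the proof is contained in two imported results. One is the convergence theorem for Vaidya's volumetric method [2] with inexact subgradients [3]. The other is the theory of the accelerated meta-algorithm [4], which for smooth $h$ is applied a second time to its own auxiliary problems.

Both results have known substitutes. The centre of gravity method has a short analysis (see [5]) once Grünbaum's inequality [6] is granted. One can also use the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [7], [8]. Complexity separation for two smooth terms is due to Lan and Ouyang [9], who coordinate the parameters of two nested accelerated loops. Kovalev et al. [10] use an inner method that makes the gradient of an auxiliary problem small, and Kovalev and Borodich [11] use a recursion with one level for each term; see also [12], Lemma A.4. All these proofs of separation have to control one method running inside another.

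Recently Fomin and Gasnikov [13] improved the number of gradients with respect to the high-dimensional variable. They use centres of gravity and a single smooth function of that variable, so their setting includes neither a general nonsmooth $h$ nor the separation of $\nabla_yF$ from $\nabla h$.

We keep the general scheme of [1] and prove everything it needs from two short lemmas, using only textbook linear algebra and convexity (Table 1).

**Table 1.** Ingredients of the two proofs

| Subproblem | Proof in [1] | Present proof |
|---|---|---|
| Outer | Vaidya's method with inexact subgradients, quoted from [3] | inscribed ellipsoids (Lemma 1) |
| Inner, prox-friendly $h$ | the meta-algorithm, quoted from [4] | Lemma 2 for one function |
| Inner, smooth $h$ | the meta-algorithm inside itself, following [4] | the sum of two instances of Lemma 2 |

The main simplification is that complexity separation no longer needs an argument of its own. All smooth terms observe one path $z(t)$, $0\leqslant t<1$. Each term renews a quadratic model on its own grid and centres it at the *mean of the path over the preceding interval of that grid*. By Jensen's inequality, the usual estimate for an accelerated step then holds whatever the path does between the nodes. The estimates for different terms can therefore be added, with no inner accuracy to choose and no relation between the grids.

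For one term this is the accelerated scheme of Auslender and Teboulle [14] and Tseng [15]. Stating its estimate for an arbitrary path is in the spirit of online-to-batch conversion [16]. Sums of proximal terms with different centres already occur in [9] and [11], and in the primal-dual method of Zhang and Jaillet [17], whose blocks are updated at different rates. Jensen's inequality is also applied to inner iterates in [9]. To our knowledge, the above choice of centres and the resulting term-by-term proof are new. No novelty is claimed for the outer method or its volume estimate.

In § 2 we state the theorem, describe the two methods and derive the complexity estimates. The auxiliary statements are proved in § 3, and § 4 contains conclusions.

## § 2. Basic results

### 2.1. The statement of the problem and the main theorem

All norms are Euclidean. We work under the hypotheses of [1], Theorem 2.

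**Assumption 1.** The set $Q_x\subset\mathbb R^n$ is convex and compact and has interior points. The functions $r\colon Q_x\to\mathbb R$ and $h\colon\mathbb R^m\to\mathbb R$ are strongly convex with constants $\mu_x>0$ and $\mu_y>0$. The function $F$ is continuous, convex in $x$, and concave and differentiable in $y$, and $\nabla_yF(x,\cdot)$ is $L_{yy}$-Lipschitz for each $x\in Q_x$. In addition, one of the following holds:

a) $h$ is prox-friendly, that is, a subroutine is available for the problems

$$\min_{y\in\mathbb R^m}\bigl\{\langle c_1,y\rangle+h(y)+c_2\|y\|^2\bigr\},\qquad c_1\in\mathbb R^m,\quad c_2>0; \tag{2.1}$$

b) $h$ has an $L_h$-Lipschitz gradient.

No smoothness in $x$ is required: $\nabla r$ and $\nabla_xF$ denote arbitrary subgradients. As in [1], the problem is understood to have an exact solution, that is, a saddle point $(x_*,y_*)$. For continuous $r$ this follows from the minimax theorem.

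**Definition 1.** An *$\varepsilon$-solution* of (1.1) is a pair $(\widetilde x,\widetilde y)\in Q_x\times\mathbb R^m$ with $\|\widetilde x-x_*\|\leqslant\varepsilon$ and $\|\widetilde y-y_*\|\leqslant\varepsilon$.

**Theorem 1** ([1], Theorem 2). *Under Assumption 1 an $\varepsilon$-solution of (1.1) can be found using*

$$O\Bigl(n\ln\frac n\varepsilon\Bigr)\quad\text{evaluations of }\nabla_xF\text{ and }\nabla r$$

*and*

$$O\biggl(n\sqrt{\frac{L_{yy}}{\mu_y}}\,\ln\frac n\varepsilon\,\ln\frac1\varepsilon\biggr)\quad\text{evaluations of }\nabla_yF,$$

*together with*

- *in case* a), *as many solutions of (2.1) as evaluations of $\nabla_yF$;*
- *in case* b), *$O\bigl(n\sqrt{L_h/\mu_y}\,\ln(n/\varepsilon)\ln(1/\varepsilon)\bigr)$ evaluations of $\nabla h$.*

As usual in such estimates, $L_{yy}$ is taken to be at least $\mu_y$. The inequality $L_h\geqslant\mu_y$ is automatic. As in [1], the notation suppresses, under the logarithms, the constants $\mu_x$ and $\mu_y$ and the following parameters.

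Let $y(x)$ be the maximum point of $\widehat S(x,\cdot)$, and set

$$g(x):=\widehat S(x,y(x)),\qquad g_*:=\min_{Q_x}g=g(x_*)=\widehat S(x_*,y_*).$$

Fix balls $\mathcal B_\rho\subseteq Q_x\subseteq\mathcal B_{\mathcal R}$ of radii $\rho$ and $\mathcal R$, a point $y^0\in\mathbb R^m$, and positive numbers $B$ and $R_y$ such that

$$g-g_*\leqslant B\ \text{ on }\mathcal B_\rho,\qquad \|y(x)-y^0\|\leqslant R_y\ \text{ for all }x\in Q_x.$$

**Remark 1.** Such numbers exist. The convex function $g$ is bounded on every closed ball in $\operatorname{int}Q_x$. Next, suppose that $d=\|y(x)-y^0\|>1$, and let $v$ be the point of the segment $[y^0,y(x)]$ at distance $1$ from $y^0$. Strong concavity of $S=F-h$ in $y$ gives $\mu_y(d-1)/2\leqslant S(x,v)-S(x,y^0)$. The right-hand side is uniformly bounded by continuity and compactness.

### 2.2. The method of inscribed ellipsoids for the low-dimensional subproblem

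Ellipsoids are assumed to be nondegenerate, and volume is normalized so that the unit ball $\mathbb B\subset\mathbb R^n$ has volume $1$. Let $V(P)$ be the supremum of the volumes of ellipsoids contained in $P$. The next lemma is a form of the inequality underlying the method in [7] (see also [8]).

**Lemma 1.** *Let a convex compact set $P$ contain ellipsoids $E$ and $E'$, where the centre of $E$ is not an interior point of $E'$. Then*

$$V(P)^2\geqslant\frac98\operatorname{vol}E\,\operatorname{vol}E'.$$

**Algorithm 1** (the method of inscribed ellipsoids for problem (1.1)).

**Require:** an accuracy $\delta>0$, a number of steps $K$, and a cube $P_0\supseteq\mathcal B_{\mathcal R}$ with side $2\mathcal R$.

For $k=0,\dots,K-1$:

1. Choose an ellipsoid $E_k\subseteq P_k$ with $\operatorname{vol}E_k\geqslant0.99\,V(P_k)$. Let $x_k$ be its centre.
2. If $x_k\notin\operatorname{int}Q_x$, take $w_k\ne0$ such that $\langle w_k,x-x_k\rangle\leqslant0$ on $Q_x$.
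3. Otherwise call the step *productive*. Find $y_k$ with $\widehat S(x_k,y_k)\geqslant g(x_k)-\delta$ and set $w_k:=\nabla r(x_k)+\nabla_xF(x_k,y_k)$. If $w_k=0$, leave the loop.
4. Set $P_{k+1}:=\{x\in P_k\colon\langle w_k,x-x_k\rangle\leqslant0\}$.

**Ensure:** the pair $(\widetilde x,\widetilde y)$ with the least value of $\widehat S$ among the pairs $(x_k,y_k)$ of productive steps.

**Theorem 2.** *Let $0<\delta\leqslant B/2$ and*

$$K=\Bigl\lceil10\,n\ln\frac{B\mathcal R}{\rho\delta}\Bigr\rceil. \tag{2.2}$$

*Then Algorithm 1 makes at least one productive step, and*

$$g(\widetilde x)-g_*\leqslant2\delta,\qquad\|\widetilde x-x_*\|\leqslant2\sqrt{\delta/\mu_x},\qquad\|\widetilde y-y_*\|\leqslant4\sqrt{\delta/\mu_y}.$$

**Remark 2** (function values). The output is selected using at most $K$ values of $\widehat S$. Values are used for the same purpose in [1], Remark 4. In § 3.5 we show that they can be dispensed with.

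**Remark 3** (arithmetic cost). Step 1 makes no oracle calls, so its cost does not enter Theorem 1. It is a convex determinant maximization problem for a polytope, to be solved with fixed accuracy, and polynomial algorithms for it are known [19]. It is more expensive than an iteration of the methods in [2] and [20].

### 2.3. An accelerated method with separate grids for the high-dimensional subproblem

Consider the problem

$$\min_{y\in\mathbb R^m}\bigl\{U(y):=\psi(y)+f_1(y)+\dots+f_p(y)\bigr\}, \tag{2.3}$$

where all the functions are finite and convex, and $\nabla f_i$ is $L_i$-Lipschitz, $L_i>0$.

**2.3.1. *Models of one term.*** Let $f$ be a convex function with $L$-Lipschitz gradient, let $N\geqslant1$ be an integer, and let $z\colon[0,1)\to\mathbb R^m$ be any step function. Set

$$t_k=\frac{k^2}{N^2},\qquad\tau_k=t_{k+1}-t_k,\qquad\beta=\frac{2L}{N^2},\qquad a_0=b_0=y^0.$$

For $1\leqslant k\leqslant N$ let $a_k$ be the mean of $z$ over $[t_{k-1},t_k)$, and let $b_k$ be its mean over $[0,t_k)$. For $0\leqslant k<N$ define

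$$q_k=\frac{t_kb_k+\tau_ka_k}{t_{k+1}},\qquad\ell_k(v)=f(q_k)+\langle\nabla f(q_k),v-q_k\rangle,$$

$$M_k(v)=\ell_k(v)+\frac\beta{\tau_k}\|v-a_k\|^2. \tag{2.4}$$

The *model of $f$ at time* $t\in[t_k,t_{k+1})$ is $M^t:=M_k$. It depends only on the values of $z$ before time $t_k$.

**Lemma 2.** *For every step function $z$ with mean $\widehat y=\int_0^1z(t)\,dt$ and every $y\in\mathbb R^m$,*

$$f(\widehat y)-f(y)\leqslant\int_0^1\bigl\langle\nabla M^t(z(t)),z(t)-y\bigr\rangle\,dt+\frac{2L}{N^2}\|y^0-y\|^2.$$

**2.3.2. *The method for a sum.*** Give each $f_i$ its own integer $N_i$, and hence its own grid and models $M_i^t$. The common path $z$ minimizes the sum of $\psi$ and the current models.

**Algorithm 2** (the accelerated method with separate grids for problem (2.3)).

**Require:** a point $y^0$ and positive integers $N_1,\dots,N_p$.

Let $0=s_0<\dots<s_T=1$ be the union of the $p$ grids. For $j=0,\dots,T-1$:

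1. Renew by (2.4) the model of each $f_i$ whose grid contains $s_j$.
2. For $t\in[s_j,s_{j+1})$ set $z(t):=\arg\min_v\bigl\{\psi(v)+\sum_iM_i^{s_j}(v)\bigr\}$.

**Ensure:** $\widehat y=\sum_{j=0}^{T-1}(s_{j+1}-s_j)\,z(s_j)$.

The algorithm evaluates $\nabla f_i$ exactly $N_i$ times. The constant terms of the models do not affect step 2 and need not be computed.

**Theorem 3.** *For any positive integers $N_1,\dots,N_p$ and any $y\in\mathbb R^m$, the output of Algorithm 2 satisfies*

$$U(\widehat y)-U(y)\leqslant2\|y^0-y\|^2\sum_{i=1}^p\frac{L_i}{N_i^2}. \tag{2.5}$$

The standard restart argument turns this into a linear rate.

**Corollary 1.** *Let $p\leqslant2$, and let $U$ be $\mu$-strongly convex with minimum point $y^\circ$. Run Algorithm 2 with $N_i=\lceil4\sqrt{L_i/\mu}\,\rceil$ repeatedly, starting each run at the output of the preceding one. After $J\geqslant1$ runs the output $y^J$ satisfies*

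$$U(y^J)-U(y^\circ)\leqslant2^{-J-1}\mu\|y^0-y^\circ\|^2.$$

### 2.4. Derivation of the complexity estimates

We now prove Theorem 1. Run Algorithm 1 with

$$\delta=\min\Bigl\{\frac B2,\ \frac{\mu_x\varepsilon^2}{16},\ \frac{\mu_y\varepsilon^2}{16}\Bigr\}$$

and with $K$ given by (2.2). By Theorem 2 it returns an $\varepsilon$-solution after at most $K$ evaluations of $\nabla_xF$ and $\nabla r$.

A productive step requires minimizing the $\mu_y$-strongly convex function $U=h-F(x_k,\cdot)$ with accuracy $\delta$. By Corollary 1 it suffices to make

$$J=\bigl\lceil\log_2(1+\mu_yR_y^2/\delta)\bigr\rceil$$

runs of Algorithm 2, beginning at $y^0$, with the following choice of terms.

- In case a) take $p=1$, $f_1=-F(x_k,\cdot)$ and $\psi=h$. Step 2 is a problem of the form (2.1), and it is solved once per gradient.
- In case b) take $p=2$, $f_1=-F(x_k,\cdot)$, $f_2=h$ and $\psi=0$. Step 2 minimizes a function of the form $\langle c_1,v\rangle+c_2\|v\|^2$ and is explicit.

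Thus $\nabla_yF$ is evaluated at most $KJ\lceil4\sqrt{L_{yy}/\mu_y}\,\rceil$ times. In case a) the same bound holds for the number of problems (2.1). In case b) the gradient $\nabla h$ is evaluated at most $KJ\lceil4\sqrt{L_h/\mu_y}\,\rceil$ times. Since $K=O(n\ln(1/\varepsilon))$ and $J=O(\ln(1/\varepsilon))$, all the estimates in Theorem 1 follow. $\square$

## § 3. Proofs

### 3.1. Proof of Lemma 1

The assertion is affinely invariant, so we may assume that $E=-c+\mathbb B$ and $E'=c+A\mathbb B$. By polar decomposition we may take $A$ symmetric and positive definite. Let $\lambda=\lambda_1\leqslant\dots\leqslant\lambda_n$ be its eigenvalues. The hypothesis $-c\notin\operatorname{int}E'$ means that $\|A^{-1}c\|\geqslant1/2$.

Let $H(u)=\max_{x\in P}\langle x,u\rangle$ be the support function of $P$. The inclusions $E,E'\subseteq P$ give

$$H(u)+\langle c,u\rangle\geqslant\|u\|,\qquad H(u)-\langle c,u\rangle\geqslant\|Au\|.$$

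Adding these inequalities, and also multiplying them, we obtain

$$H(u)\geqslant\bigl\|\tfrac12(I+A)u\bigr\|,\qquad H(u)^2\geqslant\|u\|\,\|Au\|+\langle c,u\rangle^2\geqslant\bigl\langle(A+cc^\top)u,u\bigr\rangle.$$

Thus $H$ dominates the support functions of the ellipsoids $\frac12(I+A)\mathbb B$ and $(A+cc^\top)^{1/2}\mathbb B$, so $P$ contains both. Computing their volumes gives

$$\frac{V(P)^2}{\det A}\geqslant\prod_{j=1}^n\frac{(1+\lambda_j)^2}{4\lambda_j}\geqslant\frac{(1+\lambda)^2}{4\lambda}$$

and

$$\frac{V(P)^2}{\det A}\geqslant1+\langle A^{-1}c,c\rangle\geqslant1+\lambda\|A^{-1}c\|^2\geqslant1+\frac\lambda4.$$

The first bound is at least $9/8$ for $\lambda\leqslant1/2$, and the second is at least $9/8$ for $\lambda\geqslant1/2$. It remains to note that $\det A=\operatorname{vol}E\operatorname{vol}E'$. $\square$

### 3.2. Proof of Theorem 2

We use the usual homothety argument (see [5]) and the observation that an approximate maximizer yields an approximate subgradient (see [18] and [1], Lemma 1).

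Set $\theta=\delta/B$ and $D=(1-\theta)x_*+\theta\mathcal B_\rho\subseteq Q_x$. This is a ball of radius $\theta\rho$, and $g\leqslant g_*+\delta$ on $D$ by convexity. We claim that

$$\langle w_j,u-x_j\rangle\geqslant0\quad\text{for some productive step }j\text{ and some }u\in D. \tag{3.1}$$

This is clear if some $w_j$ is zero. Otherwise each $P_{k+1}$ contains half of $E_k$ and has $x_k$ on its boundary. Applying Lemma 1 to $P_k$, $E_k$ and an arbitrary ellipsoid in $P_{k+1}$, we find that

$$V(P_{k+1})\leqslant\frac8{9\cdot0.99}V(P_k)\leqslant0.9\,V(P_k).$$

In coordinates parallel to the edges of $P_0$, the inclusion $c+A\mathbb B\subseteq P_0$ forces every row of $A$ to have norm at most $\mathcal R$. Hence $V(P_0)\leqslant\mathcal R^n$ by Hadamard's inequality, and (2.2) yields

$$V(P_K)\leqslant0.9^K\mathcal R^n<e^{-K/10}\mathcal R^n\leqslant(\theta\rho)^n=\operatorname{vol}D.$$

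Therefore some step removes a point of $D$. Only productive steps can remove points of $Q_x$, which proves (3.1).

The vector $w_j$ is a subgradient of $\widehat S(\cdot,y_j)$ at $x_j$. By the choice of the output and (3.1),

$$g(\widetilde x)-\delta\leqslant\widehat S(\widetilde x,\widetilde y)\leqslant\widehat S(x_j,y_j)\leqslant\widehat S(u,y_j)\leqslant g(u)\leqslant g_*+\delta.$$

This is the first estimate. The second follows because $g$ is $\mu_x$-strongly convex.

Finally, $\widehat S(\widetilde x,y_*)\geqslant g_*\geqslant g(\widetilde x)-2\delta$. Thus both $y_*$ and $\widetilde y$ maximize the $\mu_y$-strongly concave function $\widehat S(\widetilde x,\cdot)$ with accuracy $2\delta$. Each of them lies within $2\sqrt{\delta/\mu_y}$ of $y(\widetilde x)$, which gives the third estimate. $\square$

### 3.3. Proof of Lemma 2

By the definition of the means, $t_{k+1}b_{k+1}=t_kb_k+\tau_ka_{k+1}$. Together with the choice of $q_k$ and of the grid, this gives

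$$b_{k+1}-q_k=\frac{\tau_k}{t_{k+1}}(a_{k+1}-a_k),\qquad\frac{L\tau_k^2}{2t_{k+1}}=\frac{L(2k+1)^2}{2N^2(k+1)^2}\leqslant\beta.$$

The function $\ell_k$ is affine and $\ell_k\leqslant f\leqslant\ell_k+\frac L2\|\cdot-q_k\|^2$. Hence

$$\begin{aligned}t_{k+1}f(b_{k+1})&\leqslant t_k\ell_k(b_k)+\tau_k\ell_k(a_{k+1})+\beta\|a_{k+1}-a_k\|^2\\&\leqslant t_kf(b_k)+\tau_kM_k(a_{k+1})\end{aligned} \tag{3.2}$$

and

$$\tau_kM_k(y)\leqslant\tau_kf(y)+\beta\|a_k-y\|^2. \tag{3.3}$$

Since $M_k$ is quadratic,

$$\langle\nabla M_k(v),v-y\rangle=M_k(v)-M_k(y)+\frac\beta{\tau_k}\|v-y\|^2,$$

which is a convex function of $v$. The mean of $z$ over $[t_k,t_{k+1})$ is $a_{k+1}$. So Jensen's inequality, followed by (3.2) and (3.3), gives

$$\begin{aligned}\int_{t_k}^{t_{k+1}}\langle\nabla M_k(z(t)),z(t)-y\rangle\,dt&\geqslant\tau_kM_k(a_{k+1})-\tau_kM_k(y)+\beta\|a_{k+1}-y\|^2\\&\geqslant W_{k+1}-W_k,\end{aligned}$$

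where

$$W_k:=t_k\bigl(f(b_k)-f(y)\bigr)+\beta\|a_k-y\|^2.$$

Sum over $k=0,\dots,N-1$ and use the relations $W_0=\beta\|y^0-y\|^2$ and $W_N\geqslant f(\widehat y)-f(y)$. $\square$

### 3.4. Proof of Theorem 3 and Corollary 1

The optimality condition in step 2 of Algorithm 2 is $-\sum_i\nabla M_i^t(z(t))\in\partial\psi(z(t))$. Hence

$$\sum_{i=1}^p\int_0^1\langle\nabla M_i^t(z(t)),z(t)-y\rangle\,dt\leqslant\psi(y)-\int_0^1\psi(z(t))\,dt\leqslant\psi(y)-\psi(\widehat y).$$

Adding the inequalities of Lemma 2 for $f_1,\dots,f_p$ now gives (2.5).

Under the hypotheses of the corollary we have $2\sum_iL_i/N_i^2\leqslant\mu/4$, so

$$\frac\mu2\|y^{j+1}-y^\circ\|^2\leqslant U(y^{j+1})-U(y^\circ)\leqslant\frac\mu4\|y^j-y^\circ\|^2.$$

Thus $\|y^j-y^\circ\|^2\leqslant2^{-j}\|y^0-y^\circ\|^2$. The right-hand inequality for $j=J-1$ completes the proof. $\square$

### 3.5. Proof of the assertion in Remark 2

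If function values are unavailable, the output of Algorithm 1 can be formed by averaging with an accuracy certificate, as in [21] and [22]. Below, $j$ ranges over the productive steps.

The proof of (3.1) applies with any $x\in Q_x$ in place of $x_*$. It gives a step $j$ and a point $v\in\mathcal B_\rho$ such that

$$(1-\theta)\langle w_j,x_j-x\rangle\leqslant\theta\langle w_j,v-x_j\rangle\leqslant\theta\bigl(g(v)-g(x_j)+\delta\bigr)\leqslant\theta(B+\delta).$$

Since $\theta=\delta/B\leqslant1/2$, it follows that $\min_j\langle w_j,x_j-x\rangle\leqslant3\delta$ on $Q_x$. By the minimax theorem there are weights $\alpha_j\geqslant0$ with sum $1$ such that

$$\sum_j\alpha_j\langle w_j,x_j-x\rangle\leqslant3\delta\quad\text{for all }x\in Q_x.$$

Finding them is a convex problem involving only $Q_x$ and the stored vectors $x_j$ and $w_j$. For $(\overline x,\overline y)=\sum_j\alpha_j(x_j,y_j)$ we then have

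$$\begin{aligned}\frac{\mu_x}2\|\overline x-x_*\|^2+\frac{\mu_y}2\|\overline y-y_*\|^2&\leqslant g(\overline x)-\widehat S(x_*,\overline y)\leqslant\sum_j\alpha_j\bigl(g(x_j)-\widehat S(x_*,y_j)\bigr)\\&\leqslant\delta+\sum_j\alpha_j\langle w_j,x_j-x_*\rangle\leqslant4\delta.\end{aligned}$$

With $\delta$ as in § 2.4, this pair is an $\varepsilon$-solution. $\square$

## § 4. Conclusions

All the estimates of [1], Theorem 2, have been proved under the original hypotheses, with explicit constants and with the distance to the saddle point controlled in both variables. The proof uses no volumetric barriers, no Grünbaum inequality and no inexact proximal steps. It also gives $\ln(1/\varepsilon)$ in place of $\ln(n/\varepsilon)$, a known feature of inscribed ellipsoids, at the price of more arithmetic per cut than in Vaidya's method.

The prox-friendly and smooth cases both follow from (2.5), whose proof is the usual analysis of an accelerated step combined with Jensen's inequality. This estimate holds for any number of smooth terms and arbitrary $N_i$, with the same constant $2$ for each term. By comparison, the corresponding bound for the recursive method in [11], Theorem 3, which also covers monotone operators, has a factor of order $4^i$ in the $i$th term.
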